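\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\bb}{\mathfrak{b}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{algo}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Gaussian and Stable Limit Theorems for Adaptive Multilevel Splitting Estimators with Metropolis Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With exact conditional resampling, the Adaptive Multilevel Splitting estimator of a probability $p$ is asymptotically normal. We replace exact resampling by a fixed number of Metropolis steps, and let $p$ tend to $0$ while the number $n$ of replicas grows polynomially in $\log(1/p)$. An explicit exponent $\alpha$ of the sampler governs the error. It is Gaussian if $\alpha>2$. If $1<\alpha<2$ it is $\alpha$-stable and polynomially larger, and on the critical scale $\log(1/p)\asymp n^{\alpha-1}$ it is described by the stochastic exponential of a stable process.

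We then prove that the stable error can be observed: to leading order it is proportional to a statistic of the ranks of the new replicas. A linear regression over two runs removes it without any knowledge of the sampler. For $\alpha>8/5$, $\alpha\ne2$, and suitable $n$, three runs give asymptotically exact confidence intervals whose length has the same order as in the idealized setting.
\end{abstract}

\noindent\textbf{\textit{Subject Classifications:}} 65C05; 65C35; 60F05; 60G52

\section{Introduction}

Adaptive Multilevel Splitting (AMS) estimates a small probability $p=\PP(X>a)$ with a system of $n$ replicas. At each iteration the $k$ lowest replicas are removed, and new ones are drawn above the level just reached. For $k=1$ this is the last particle algorithm \cite{GHM}, and also the mechanism of nested sampling \cite{Sk}.

In the idealized setting the new replicas are exact independent samples of the conditional law. The estimator $\hat p$ is then unbiased \cite{BLR}. Br\'ehier, Gouden\`ege and Tudela \cite{BGT} proved that for fixed $k$ and $p$
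\begin{equation}\label{ideal}
\sqrt{n/\log(1/p)}\,\bigl(\hat p/p-1\bigr)\rightarrow\mathcal N(0,1),
\end{equation}
and used this to build confidence intervals; see \cite{CR} for nested sampling. Practice differs from \eqref{ideal} in two ways. A new replica is a copy of a survivor, moved by a few steps of a Markov chain. Moreover the method is useful only if $n$ is far smaller than $1/p$, so that $p$ should tend to $0$ as $n$ grows.

Central Limit Theorems outside the idealized setting are known for fixed $p$, when $k$ is proportional to $n$ \cite{CG} and when the replicas are paths of a diffusion \cite{CDGR}; see also \cite{SSDK}. The small noise analysis of \cite{CMR} takes the limit in $n$ first. For particle filters with fixed potentials, a joint limit is obtained in \cite{BDD} under strong mixing assumptions, and it is lognormal. To our knowledge, the law of the AMS error in the joint limit has not been determined for any local Markov chain resampling.

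We determine it for Metropolis moves which are homogeneous on the exponential scale used in \cite{BLR,BGT}. Theorem \ref{th1} shows that asymptotic normality can fail, although the moves leave the conditional laws exactly invariant. Theorem \ref{th2} provides a remedy. It uses the insertion ranks, which were introduced in \cite{FHS} as a test for faulty runs (see also \cite{TP}). We show that in the stable regime they measure the error of the run, and can be used to cancel it. The regression intervals that we then use are classical for control variates \cite{LW}.

The reason for these results is that the replicas form a travelling front. Birzu, Hallatschek and Korolev \cite{BHK} predicted that noisy pushed fronts are either fully pushed or semi-pushed, the latter fluctuating on a time scale $n^{\alpha-1}$. Tourniaire \cite{To} obtained a stable branching process limit for a semi-pushed system of independent particles with a deterministic barrier. Fully pushed stochastic equations are treated in \cite{EFHP}, a pulled system of fixed size in \cite{Ma}, and a pulled-to-pushed transition for a Fleming--Viot process in \cite{BD}. We borrow this picture, but none of these results applies here, since our level is a free boundary on which the moves depend.

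Two ideas drive the proof. First, the exponential profile solves the mean equation along \emph{every} path of levels. This yields a pathwise linear functional equation, which takes the place of the one in \cite{BGT}. Second, we identify the stable limit through a multiplicative martingale built on a travelling wave, a device from branching processes \cite{Ne}.

Section \ref{s2} contains the setting, the algorithm and the statements. Theorems \ref{th1} and \ref{th2} are proved in Sections \ref{s3} and \ref{s4}. Section \ref{s5} gives numerical values for Gaussian proposals.

\section{Adaptive Multilevel Splitting with Metropolis Resampling}\label{s2}

\subsection{Setting}

As in \cite{BGT}, we work on the scale where $X$ is exponential with parameter $1$, so that $p=e^{-a}$. Let $\pi_z(dx)=e^{z-x}\ind_{x>z}\,dx$ be the law of $X$ given $X>z$.

\begin{assumption}
The probability density $\varrho$ on $\R$ is positive and smooth, and $\varrho(-x)=e^x\varrho(x)$. It decays faster than any exponential, and so do its derivatives.
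\end{assumption}

A Metropolis step at level $z$ adds an increment with density $\varrho$ to the current point $x\geq z$, and rejects the result if it is not larger than $z$. We fix $m\ge1$ and let $K_z$ be the kernel of $m$ steps. It is reversible for $\pi_z$. Write $K=K_0$, $\pi=\pi_0$, and
\[
q=\varrho^{*m},\qquad qf(x)=\int f(x+x')q(x')\,dx',\qquad \varphi(\omega)=\int e^{\omega x}q(x)\,dx .
\]
Then $\varphi(\omega)=\varphi(1-\omega)$. The number $D=\varphi'(1)=-\int xq(x)dx$ is the mean descent of a new replica whose parent is far above the level.

\begin{assumption}
$D>1$.
\end{assumption}

By strict convexity there is a unique $\theta\in(0,1)$ with $\varphi(\theta)=\theta$. Moreover $\varphi'(\theta)<1$, and $\varphi(\omega)<\omega$ on $(\theta,1)$. We set
\[
\alpha=1/\theta .
\]

The main example is $\varrho=\mathcal N(-s^2/2,s^2)$, which is the Langevin proposal for the exponential law. It also arises from nested sampling of a uniform point $v$ in the unit ball of $\R^d$, with $X=-d\log|v|$. If the proposal is Gaussian, with standard deviation $s/d$ times the current radius, then the proposed increment of $X$ near the level converges to this law as $d\to\infty$.

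\subsection{Algorithm}

\begin{algo}
Sample $n$ independent replicas with law $\pi$. For $j=1,2,\dots$:
\begin{itemize}
\item Let $Z_j$ be the $k$-th smallest position. If $Z_j\geq a$, set $J=j-1$ and stop.
\item Remove the $k$ lowest replicas, breaking ties by index. Let $\mu_j$ be the empirical probability measure of the $N=n-k$ survivors.
\item Add $k$ conditionally independent replicas with law $\mu_jK_{Z_j}$.
\end{itemize}
Return $\hat p=C^{n,k}(1-k/n)^J$, where $C^{n,k}$ is the final fraction of replicas in $[a,\infty)$.
\end{algo}

The number $J$ is almost surely finite, since each new replica exceeds $a$ with a probability bounded from below.

We also record the ranks of the new replicas among the survivors. Let $F_j(x)=\mu_j((-\infty,x))+\frac12\mu_j(\{x\})$, fix $\eta\in(0,1]$, and set
\[
\psi(v)=e^{\eta v}-\frac{e^\eta-1}{\eta},\qquad I=\frac1N\sum_{j=1}^J\ \sum_{x\text{ added at iteration }j}\psi\bigl(F_j(x)\bigr).
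\]
Like $\hat p$, the statistic $I$ only involves comparisons. Computing it requires no knowledge of the exponential scale.

\subsection{The limit theorems}

Throughout, $k,m,\varrho$ are fixed, both assumptions hold, $n\to\infty$, and $a=a_n\geq n^{c}$ for some $c>0$. We set
\[
\delta=\sqrt{a/n}\quad\text{if }\alpha>2,\qquad\qquad \delta=(an)^\theta/n=(a\,n^{1-\alpha})^{1/\alpha}\quad\text{if }\alpha<2.
\]
Let $h$ be the solution of $h'=Kh$, $h(0)=0$, $\pi(h)=1$ given by Lemma \ref{poisson}. When $\alpha<2$, let $(S_t)$ be the stable L\'evy process with $\EE e^{-\lambda S_t}=e^{\cc t\lambda^\alpha}$, where $\cc>0$ is defined in \eqref{defc}. Let $\mathcal E$ solve $d\mathcal E_t=\mathcal E_{t-}dS_t$, $\mathcal E_0=1$. None of these objects depends on $k$.

\begin{theorem}\label{th1}
The following convergences hold in law.
\begin{enumerate}
\item[(i)] If $\alpha>2$ and $a(\log n)^4/n\to0$, then $\delta^{-1}(\hat p/p-1)\to\mathcal N(0,\Var_\pi h)$.
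\item[(ii)] If $\alpha<2$ and $a\,n^{1-\alpha}\to0$, then $\delta^{-1}(\hat p/p-1)\to\alpha S_1$.
\item[(iii)] If $\alpha<2$ and $a\,n^{1-\alpha}\to t\in(0,\infty)$, then $\hat p/p\to\mathcal E_t^{\,\alpha}$. This law is characterized by
\[
\EE\bigl[\mathcal E_t^{-x}\bigr]=\exp\bigl(\cc\,t\,\Gamma(x+\alpha)/\Gamma(x)\bigr),\qquad 0<x\le1 .
\]
\end{enumerate}
\end{theorem}

For $\alpha<2$ the ratio $\delta/\sqrt{a/n}=(an)^{\theta-1/2}$ diverges. The coverage of the interval derived from \eqref{ideal} therefore tends to $0$, even if the interval is enlarged by a constant factor. In case (ii), $\PP(\hat p<p)\to1/\alpha$. In case (iii) the limit has infinite mean, so $\EE\hat p/p\to\infty$, while its logarithm has the negative mean $-\cc t\,\Gamma(\alpha+1)$.

Now take a fixed number $M$ of independent runs with the same parameters, and fit a least squares line to the $M$ points $(I,\log\hat p)$. Let $\hat\ell$ be the intercept of this line. For $M\geq3$, let $\hat s$ be the usual standard error of the intercept.

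\begin{theorem}\label{th2}
Exclude a finite set of values of $\eta$, which depends only on $\varrho$ and $m$.
\begin{enumerate}
\item[(a)] In cases (ii) and (iii) there is a constant $\bb\neq0$ such that
\[
\log(\hat p/p)=I/\bb+O_P(\rho_n),\qquad \rho_n=\sqrt{\frac an}+\frac{\delta(\log n)^2}{\sqrt a}+\frac{\delta^2}{(\log n)^{1/8}}=o(\delta).
\]
For $M\ge2$ we have $\hat\ell-\log p=O_P(\rho_n)$. In particular $e^{\hat\ell}/p\to1$ in probability in case (iii).
\item[(b)] Let $M\geq3$. Consider either case (i), or case (ii) with $(an)^{2\theta-1}(\log n)^4=o(a)$ and $(an)^{2\theta-1/2}=O(n)$. Then $\hat s=O_P(\sqrt{a/n})$, and $(\hat\ell-\log p)/\hat s$ converges to the Student law with $M-2$ degrees of freedom.
\end{enumerate}
\end{theorem}

A uniformly drawn $\eta$ avoids the excluded set almost surely. The choice $n\asymp a^3$ satisfies the conditions of (b) for every $\alpha>8/5$, $\alpha\neq2$. The same procedure is thus valid on both sides of the transition, without knowledge of $\alpha$ or $\bb$.

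\begin{remark}
We do not treat $D\le1$, $\alpha=2$, or values of $a$ beyond the stated ranges. The theorems concern the kernels $K_z$; no claim is made about the random walk in a ball of finite dimension.
\end{remark}

\section{Proof of the Limit Theorem}\label{s3}

We first study the mean evolution along a prescribed path of levels. We then compare the replicas with a linear noise field which ignores the level, and express the error through a martingale. The limit of this martingale is identified last.

\subsection{The linear problem}

Set $\tau=k/N$ and $s_j=j\log(1+\tau)$, so that $(1-k/n)^j=e^{-s_j}$.

\begin{lemma}[Characteristic equation]\label{roots}
If $\alpha\ne2$, there is $\gamma_0\in(0,\min(\theta,1/2))$ such that $\theta$ is the only zero of $\omega-\varphi(\omega)$ in the strip $\gamma_0\leq\re\omega<1$.
\end{lemma}

\begin{proof}
If $\theta\le\re\omega<1$, then $|\varphi(\omega)|\le\varphi(\re\omega)\le\re\omega\le|\omega|$, and equality throughout forces $\omega=\theta$. As $\varphi$ is bounded in vertical strips, each strip contains finitely many zeros. This settles the case $\theta<1/2$.

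Let $\theta>1/2$. On a line $\re\omega=\beta\in(\theta,1)$, the function $\omega-\varphi(\omega)$ has positive real part, and its argument increases by $\pi$ from bottom to top. On $\re\omega=1/2$, $\varphi$ is real by symmetry. There $\omega-\varphi(\omega)$ is real only at $\omega=1/2$, where it is negative, so its argument decreases by $\pi$. Hence there is exactly one zero between the two lines, and none on them.
\end{proof}

We fix $\beta=\theta+\epsilon_0$ and $\gamma=\theta-\epsilon_0$. Here $0<\epsilon_0<(1-\theta)/100$ is so small that $\gamma>\gamma_0$, $1/2\notin[\gamma,\beta]$, and $(an)^{\epsilon_0}\le\sqrt a$ for large $n$. For $f$ vanishing on $(-\infty,z]$, let
\[
|f|_z=\int e^{-\beta(x-z)}|f(x)|\,dx,\qquad \|f\|_z=\int e^{-\beta(x-z)}|df|(x),\qquad \tilde K_zf=\ind_{(z,\infty)}K_zf .
\]
Let $\mathcal B_z$ be the space of such $f$ which are left-continuous, with $\|f\|_z<\infty$. Both $\beta|f|_z$ and $\sup_x e^{-\beta(x-z)}|f(x)|$ are at most $\|f\|_z$.

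\begin{lemma}[Kernel]\label{kernel}
The following holds for every $b>0$, and with any positive exponent in place of $\beta$.
\begin{enumerate}
\item[(a)] $K_z(x,dx')=r(x-z)\delta_x(dx')+K^\circ_z(x,x')dx'$, where $r$ is smooth, decreasing and integrable on $[0,\infty)$, and $K_z^\circ(x,x')\le Ce^{-b|x-x'|}$.
\item[(b)] $|\tilde K_zf|_z+\|\tilde K_zf-r(\cdot-z)f\|_z\le C|f|_z$.
\item[(c)] For $f\in\mathcal B_z$, the function $g=\tilde K_zf-qf$ vanishes at $\pm\infty$, and $\int e^{b|x-z|}|dg|\le C\|f\|_z$.
\item[(d)] If $f$ is locally Lipschitz on $\R$ and $|f|+|f'|\le e^{|x-z|}$, then the supremum and the variation of $K_zf-qf$ on $[z,\infty)$ are at most $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $z=0$. One step acts by $\tilde Pf=r_1f+\ind_{(0,\infty)}\varrho f$, where $r_1(y)=\int_{-\infty}^{-y}\varrho$ and $\varrho f$ is defined like $qf$. Expanding $\tilde P^m$ gives (a), with $r=r_1^m$. Both terms of $\tilde P$ are bounded for both norms, and the second is bounded from $|\cdot|_0$ to $\|\cdot\|_0$. This gives (b).

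The function $(\tilde P-\varrho)f=r_1f-\ind_{(-\infty,0]}\varrho f$ has the properties stated in (c), and convolution by $\varrho$ preserves them. So (c) follows from $\tilde P^m-\varrho^m=\sum_l\varrho^l(\tilde P-\varrho)\tilde P^{m-1-l}$. For (d), apply (c) with exponent $2$ to $f\ind_{(0,\infty)}$, and note that $q(f\ind_{(-\infty,0]})$ and its derivative decay rapidly on $[0,\infty)$.
\end{proof}

We use Harris' theorem in the form given in \cite{HM}. Suppose that a Markov kernel $Q$ satisfies $Q\mathcal V\le c_1\mathcal V+c_2$, with $\mathcal V\ge0$ and $c_1<1$. Suppose also that on $\{\mathcal V\le c_3\}$, for some $c_3>2c_2/(1-c_1)$, the measures $Q(x,\cdot)$ dominate a common measure of mass $c_4>0$. Then $Q$ is a strict contraction on signed measures of zero mass, for the total variation norm with weight $1+c_5\mathcal V$. The rate and $c_5>0$ depend only on $c_1,\dots,c_4$.

\begin{lemma}[Stability]\label{stab}
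Let $A>0$, and let $z_1\le\dots\le z_j$ satisfy $|z_i-s_i|\le A+1$. For $f\in\mathcal B_{z_j}$ define
\begin{equation}\label{back}
f_j=f,\qquad f_i=f_{i+1}+\tau\tilde K_{z_i}f_{i+1}.
\end{equation}
Then $\int f_ie^{-x}dx=e^{s_j-s_i}\int fe^{-x}dx$ and $\|f_i\|_{z_i}\le C\|f\|_{z_j}$. If $\int fe^{-x}dx=0$, then
\[
\|f_i\|_{z_i}\le Ce^{-\kappa(s_j-s_i)}\|f\|_{z_j}.
\]
The constants $C$ and $\kappa>0$ do not depend on the path, nor on $n$ for $n$ large.
\end{lemma}

\begin{proof}
By reversibility, the measures $m_i=f_i(x)e^{s_i-x}dx$ satisfy $m_i=m_{i+1}Q_i$, where $Q_i=(\mathrm{Id}+\tau K_{z_i})/(1+\tau)$ is a Markov kernel. This gives the first identity.

Put $K_z(x,\cdot)=K_z(z,\cdot)$ for $x<z$, and $\mathcal V_i=e^{(1-\beta)(x-s_i)}$. By Lemma \ref{kernel}(d) and $\varphi(1-\beta)=\varphi(\beta)<\beta$,
\[
Q_i\mathcal V_i\le\frac{1+\tau\varphi(\beta)}{(1+\tau)^\beta}\mathcal V_{i+1}+C\tau\le(1-c\tau)\mathcal V_{i+1}+C\tau .
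\]
Consider $\lceil1/\tau\rceil$ consecutive kernels $Q_i$. With probability bounded below, exactly one of them applies $K$. From any fixed sublevel set of $\mathcal V$, the resulting density is then bounded below on a unit interval at bounded distance above the levels, because $\varrho>0$. So Harris' theorem applies to these products, in the coordinate $x-s_i$, with uniform constants. As $\mathcal V_i$ is bounded below on the support of $m_i$, we obtain both estimates with $|\cdot|$ in place of $\|\cdot\|$. The first one uses only the drift inequality.

Next let $g_l=\tilde K_{z_l}f_{l+1}-r(\cdot-z_l)f_{l+1}$ and $\Pi_{i,l}=\prod_{i\le i'<l}(1+\tau r(\cdot-z_{i'}))$. Then
\[
f_i=\Pi_{i,j}f+\tau\sum_{l=i}^{j-1}\Pi_{i,l}\,g_l .
\]
On $(z_l,\infty)$ the function $\Pi_{i,l}$ is monotone. It is bounded by $C$, since $r$ is integrable and $z_l-z_{i'}\ge s_l-s_{i'}-2A-2$. Hence Lemma \ref{kernel}(b) gives
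\[
\|f_i\|_{z_i}\le Ce^{-\beta(s_j-s_i)}\|f\|_{z_j}+C\tau\sum_{l=i}^{j-1}e^{-\beta(s_l-s_i)}|f_{l+1}|_{z_{l+1}} ,
\]
and the claims follow, with $\kappa<\beta$.
\end{proof}

Let $\mathcal C$ be the class of smooth functions on $[0,\infty)$ which are $O(e^{\gamma_0y})$ together with each derivative. When needed, we extend them smoothly to $\R$ so that they vanish on $(-\infty,-1]$.

\begin{lemma}[Poisson equation]\label{poisson}
There are $h\geq0$ and $c_h>0$ such that $h'=Kh$, $h(0)=0$, $\pi(h)=1$ and $h-c_he^{\theta y}\in\mathcal C$.

Let $w$ be smooth and bounded with bounded derivatives, and $\pi(w)=0$. Then there are $f$ and $c(w)$, linear in $w$, such that $Kf-f'=w$, $f(0)=0$, $\pi(f)=0$, $f-c(w)e^{\theta y}\in\mathcal C$, and
\begin{equation}\label{cw}
\Bigl|(1-\varphi'(\theta))\,c(w)+\int_0^\infty we^{-\theta y}dy\Bigr|\le C\int_0^\infty|w|e^{-\beta y}dy .
\end{equation}
\end{lemma}

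\begin{proof}
Let $Q_t$ be the semigroup on $[0,\infty)$ with generator $g\mapsto g'+Kg-g$. The drift and minorization estimates above hold for $Q_1$ and $\mathcal V=e^{(1-\beta)y}$. Let $\mathsf m$ be either its invariant probability measure (then put $w=0$), or $-\int_0^\infty(w\pi)Q_t\,dt$. In both cases $-\mathsf m'+\mathsf mK-\mathsf m=w\pi$ as distributions on $\R$. So $\mathsf m$ has a density $fe^{-y}$. By reversibility and the same equation, $f$ is absolutely continuous on $\R$, $f(0)=0$, and $Kf-f'=w$ on $(0,\infty)$. We have $|f|_0<\infty$, and $|f|_0\le C|w|_0$ in the second case. The equation gives the same bounds for $\|f\|_0$. In the first case we set $h=f$.

Extend $f$ and $w$ by zero. Then $f'-qf=g$ on $\R$, where $g=\tilde K_0f-qf-w$. By Lemma \ref{kernel}(c), $\hat g(\omega)=\int e^{-\omega y}g\,dy$ is holomorphic for $\re\omega>0$, and is $O(1/|\omega|)$ for $\gamma_0\le\re\omega\le\beta$. On $\re\omega=\beta$ we have $\hat f=\hat g/(\omega-\varphi)$. Moving the inversion contour to $\re\omega=\gamma_0$ gives, by Lemma \ref{roots},
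\[
f=ce^{\theta y}+O(e^{\gamma_0y}),\qquad c=\hat g(\theta)/(1-\varphi'(\theta)).
\]
Lemma \ref{kernel}(c) now gives \eqref{cw}. The formula for $\tilde P$ shows that $Ke^{\theta y}-\theta e^{\theta y}\in\mathcal C$, and that $K$ preserves the bound $O(e^{\gamma_0y})$ on the derivatives up to any given order. Hence $f-ce^{\theta y}\in\mathcal C$, by induction from $f'=Kf-w$.

Suppose that $c_h=0$. For $w=0$ the function $\hat g$ is entire, so $\hat h$ has no singularity on $(-\infty,\beta]$. By Landau's theorem on Laplace transforms of nonnegative functions, $\int he^{-\omega y}dy<\infty$ for all real $\omega$. This is impossible, as $h$ is nondecreasing and nonzero.
\end{proof}

\subsection{Control of the replicas}

We let the iterations continue after $J$, and study
\[
u_j=Z_j-s_j .
\]
Up to $O(1/n)$, $\log(\hat p/p)$ lies between $u_J$ and $u_{J+1}$. We use two centerings:
\[
\bar\mu_j(g)=\mu_j(g(\cdot-s_j)),\qquad \nu_j(g)=\mu_j(g(\cdot-Z_j))-\pi(g).
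\]
Define $L$ by $e^L=an(\log n)^{1/8}$, so that $L\asymp\log n$. Since $ne^{-L}\to0$, we may assume that the initial replicas have law $\pi^L=\pi(\cdot\,|\,[0,L])$.

Fix a large $A$, and let $j^*$ be the first $j$ with $s_j\geq a+A+2$. Let $\sigma$ be the minimum of $j^*$ and the first $j\geq1$ at which one of the following holds:
\[
\text{(E1) } u_j<-A,\qquad\text{(E2) }\bar\mu_j(e^{\theta y})>e^{\theta A},\qquad\text{(E3) }\bar\mu_j((L,\infty))>0 .
\]
For $j<\sigma$ we have $|u_j|\le A$. Constants may depend on $A$ unless we say otherwise. The word ``uniformly'' refers to $1\le j\le\sigma$.

The sampling noise consists of the signed measures
\[
\xi_0=\frac1N\sum_{x\text{ initial}}\delta_x-(1+\tau)\pi^L,\qquad \xi_j=\ind_{j<\sigma}\Bigl(\frac1N\sum_{x\text{ added at }j}\delta_x-\tau\mu_jK_{Z_j}\Bigr).
\]
We propagate it with neither selection nor rejection:
\[
\zeta_1=\xi_0,\qquad \zeta_{j+1}=\zeta_j+\tau\zeta_jq+\xi_j .
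\]

\begin{lemma}[Functional equation]\label{func}
Let $1\le l\le j\le\sigma$ and $f\in\mathcal B_{Z_j}$. Define $f_i$ by \eqref{back} with $z_i=Z_i$. Then
\[
(\mu_j-\zeta_j)(f)=(\mu_l-\zeta_l)(f_l)+\tau\sum_{i=l}^{j-1}\Bigl[\zeta_i\bigl(\tilde K_{Z_i}f_{i+1}-qf_{i+1}\bigr)+\mu_i(\{Z_i\})K_{Z_i}f_{i+1}(Z_i)\Bigr],
\]
and $(\mu_1-\zeta_1)(f_1)=(1+\tau)\pi^L(f_1)$.
\end{lemma}

\begin{proof}
The function $f_{i+1}$ vanishes at the replicas removed at iteration $i+1$. Hence $\mu_{i+1}(f_{i+1})=(\mu_i+\tau\mu_iK_{Z_i}+\xi_i)(f_{i+1})$. Subtract the recursion for $\zeta$, use \eqref{back}, and sum. The last identity follows from the same observation for $f_1$.
\end{proof}

The functions $f_i$ depend on future levels. This causes no difficulty, because $\xi_i$ has cancelled pathwise. Martingale estimates will be applied only to $\zeta$.

Call a function $\Omega>0$ \emph{tempered} if $\Omega(y+y')\le Ce^{C|y'|}\Omega(y)$. Then $K_z\Omega\le C\Omega$ by Lemma \ref{kernel}(a).

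\begin{lemma}[Occupation]\label{occ}
The probability that (E3) holds at $\sigma$ tends to $0$. For tempered $\Omega$,
\[
\EE[\bar\mu_j(\Omega);j<\sigma]\le CL\int_0^L\Omega e^{-y}dy,\qquad \EE\sum_{j<\sigma}\tau\bar\mu_j(\Omega)\le Ca\int_0^L\Omega e^{-y}dy .
\]
\end{lemma}

\begin{proof}
Let $\mathcal TF=(F+\tau qF)(\cdot-s_1)$. If $F\ge0$ and $F+|F'|\le2e^{|y|}$, Lemma \ref{kernel}(d) gives for $j<\sigma$
\begin{equation}\label{drift}
\bar\mu_{j+1}(F)\le\bar\mu_j(\mathcal TF)+\xi_j(F(\cdot-s_{j+1}))+C\tau .
\end{equation}
The operator $\mathcal T$ multiplies $e^{\omega y}$ by $(1+\tau\varphi(\omega))(1+\tau)^{-\omega}$. This factor is convex in $\omega$, equals $1$ at $\omega=1$, and is at most $1-c\tau$ at $\omega=\beta$. For $\omega=1-1/L$ it is thus at most $1-c\tau/L$. As $\EE\bar\mu_1(e^y)\le CL$, we get $\EE[\bar\mu_j(e^{\omega y});j\le\sigma]\le CL$. On $\{j<\sigma\}$ we have $e^y\le e\cdot e^{\omega y}$ on the support of $\bar\mu_j$, so $\EE[\bar\mu_j((\ell,\infty));j<\sigma]\le CLe^{-\ell}$.

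Next take $F=\min(e^y,e^{\ell+\beta(y-\ell)})$, with $0\le\ell\le L$. Then $\mathcal TF\le F-c\tau e^\ell\ind_{y>\ell}$, and summing \eqref{drift} gives
\[
\EE\bar\mu_\sigma(F)+ce^\ell\,\EE\sum_{j<\sigma}\tau\bar\mu_j((\ell,\infty))\le Ca .
\]
For $\ell=L$, this bounds the probability of (E3) by $CaNe^{-L}\to0$. The two estimates follow by summing over unit intervals.
\end{proof}

We group the iterations in blocks: block $b$ is $\{j_b,\dots,j_{b+1}\}$, where $j_b=1+b\lceil1/\tau\rceil$. Sums over $b$ run over the $O(a)$ blocks with $j_b\le j^*$. Let $\varpi(y)=e^{\theta y-\epsilon_0|y|}$ and
\begin{gather*}
[\zeta]_j=\sup_x\varpi(x-s_j)\,|\zeta((x,\infty))|,\qquad \zeta_j^+=\zeta_j\bigl(e^{\theta(x-s_j)}\ind_{x>s_j}\bigr),\\
\Delta_b=n^{-1/2}+\delta a^{-1/2}e^{-\kappa b/2}+\max_{i\le j_{b+1}}e^{-\kappa(s_{j_{b+1}}-s_i)/2}[\zeta_i]_i .
\end{gather*}
Set $\chi=\delta^2L^2$ if $\alpha>2$, and $\chi=\delta^2L^{-1/8}$ if $\alpha<2$. In all three cases of Theorem \ref{th1}, $\delta=O(1)$ and $\chi=o(\delta)$.

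\begin{lemma}[Noise]\label{noise}
There is an event $\mathcal A$, with $\PP(\mathcal A)\to1$, on which $Z_1\le n^{-1/2}$ and $\mu_j(\{Z_j\})\le2n^{-1/2}$ for all $j\le\sigma$, and such that
\[
\sup_b\EE[\Delta_b^2;\mathcal A]+\sup_{j\le j^*}\EE(\zeta_j^+)^2\le C\delta^2L^4/a,\qquad\sum_b\EE[\Delta_b^2;\mathcal A]\le C\chi .
\]
\end{lemma}

\begin{proof}
\emph{Ties.} At most $Cn^2$ replicas are created before $\sigma$. Each of them either copies its parent or is placed with a bounded conditional density. So, with probability $1-O(1/n)$, distinct positions are more than $n^{-5}$ apart. The number $m_j$ of copies made of a given position $x$ satisfies
\[
\EE[m_{j+1}^6\mid\text{past}]\le m_j^6\bigl(1+C\tau r(x-Z_j)\ind_{x\ge Z_j}\bigr),
\]
and $\sum_{j<\sigma}\tau r(x-Z_j)\ind_{x\geq Z_j}\le C$. Hence $\EE m_\sigma^6\le C$, and with probability $1-O(1/n)$ all multiplicities are at most $\sqrt n$. These two properties, together with $Z_1\le n^{-1/2}$, define $\mathcal A$.

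\emph{Decomposition.} Write $\zeta_j=\Xi_j+\zeta_j^\circ$, with $\Xi_j=\sum_{i<j}\xi_i$. Then $\zeta^\circ_{j+1}=\zeta_j^\circ+\tau\zeta_jq$ and $[\zeta q]_j\le C[\zeta]_j$. Gronwall's lemma gives, with maxima over block $b$,
\begin{equation}\label{gron}
\max_j[\zeta_j]_j\le C[\zeta^\circ_{j_b}]_{j_b}+C\max_j[\Xi_j]_j .
\end{equation}
The $\xi_i$ are martingale differences, with
\begin{equation}\label{iso}
\EE\xi_0(g)^2\le Cn^{-1}\pi^L(g^2),\qquad\EE\xi_i(g)^2\le C\tau n^{-1}\EE[\mu_iK_{Z_i}(g^2);i<\sigma].
\end{equation}
Let $\Theta=\int_0^Le^{(2\theta-1)y}dy$. Then $a\Theta/n\le C\delta^2$ if $\alpha>2$, and $a\Theta/n\le C\delta^2L^{1/8}$ if $\alpha<2$.

\emph{The term $\Xi$.} Consider the dyadic intervals $B$ of length between $n^{-5}/2$ and $1$, and let $x_B$ be the left end of $B$. A half-line is a disjoint union of unit intervals, $O(L)$ shorter dyadic intervals, and a part of a shortest one. On $\mathcal A$, the last one contains at most one atom of $\Xi_j$. The absolutely continuous part of $\Xi_j$ has density at most $Cae^{-(x-s_j-L)_+}$. By Cauchy--Schwarz, on $\mathcal A$ and for $j$ in block $b$,
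\[
[\Xi_j]_j^2\le CL\sum_B\varpi(x_B-s_{j_b})^2\,\Xi_j(B)^2+Cn^{-2}.
\]
Apply Doob's inequality, \eqref{iso} and Lemma \ref{occ}, with $\varpi(x-s_{j_b})\le e^{\gamma(x-s_i)}e^{-\gamma(s_{j_b}-s_i)}$. We find that $\EE[\max_j[\Xi_j]_j^2;\mathcal A]\le CL^3\Theta/n$ for each block. The sum over blocks is at most $CL^2(a/n)\int_0^Le^{(2\gamma-1)y}dy\le C\chi$.

\emph{The term $\zeta^\circ$.} The measure $\zeta_j^\circ$ has density $\sum_{i<j}\xi_i*H_{j-1-i}$, where $H_l$ is the density of $(\delta_0+\tau q)^{*l}-\delta_0$. By Cauchy--Schwarz, $[\zeta_j^\circ]_j^2\le C\int\varpi(x-s_j)^2\zeta_j^\circ(x)^2dx$.

The measure $e^{\theta x}(\delta_0+\tau q)^{*l}$ has mass $(1+\tau\theta)^l\le Ce^{\theta s_l}$. After normalization it is the law of a compound binomial variable $\Sigma_l$. Put $t_l=1+s_l$. Then $\Var\Sigma_l\le Ct_l$ and $\EE\Sigma_l=(1-v_n)s_l$, where $v_n\to1-\varphi'(\theta)>0$. By the local limit theorem, the absolutely continuous part of this law has density at most $Ct_l^{-1/2}$. We use this bound for one factor $H_l$ below. For the other we use either the same bound or Chebyshev's inequality. This gives
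\[
\int\varpi(y')^2H_l(y'+s_l-y)^2dy'\le C\Omega_l(y),\qquad\Omega_l(y)=e^{2\theta y}\min\Bigl(\frac1{t_l},\frac{\sqrt{t_l}}{1+(y-v_ns_l)^2}\Bigr).
\]
The $\Omega_l$ are uniformly tempered. Their sum over any progression of step $\lceil1/\tau\rceil$ is at most $Ce^{2\theta y}(1+y_+)^{-1/4}$; for large $y$, split according to whether $|y-v_ns_l|\le y^{3/4}$. The same bound follows for $\sum_l\tau\Omega_l$. By \eqref{iso} and Lemma \ref{occ},
\[
\EE[\zeta_j^\circ]_j^2\le CL\Theta/n,\qquad\sum_b\EE[\zeta^\circ_{j_b}]^2_{j_b}\le\frac{Ca}n\int_0^L\frac{e^{(2\theta-1)y}}{(1+y)^{1/4}}dy\le C\chi .
\]
With \eqref{gron}, this proves the bounds on $\Delta_b$.

Finally, a unit mass of $\xi_i$ at $s_{i+1}+y$ contributes at most $Ce^{\theta y}\PP(y+\Sigma_l>s_l)$ to $\zeta_j^+$, where $l=j-1-i$. This is at most
\[
Ce^{\theta y}\min\bigl(1,\,t_l/(1+(v_ns_l-y)_+^2)\bigr).
\]
The squares of these tempered functions, summed with weight $\tau$, are at most $Ce^{2\theta y}(1+y_+)$. Hence $\EE(\zeta_j^+)^2\le CL^2\Theta/n$.
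\end{proof}

In particular $\sum_b\Delta_b^2=O_P(\chi)$. The pathwise estimates below are understood on $\mathcal A\cap\{\max_b\Delta_b\le c_0\}$, with $c_0$ small. The probability of this event tends to $1$.

\begin{lemma}[Profile]\label{prof}
For $j\le\sigma$ in block $b$, and $f\in\mathcal B_{Z_j}$,
\begin{gather}
|\mu_j(f)-\pi_{Z_j}(f)-\zeta_j(f)|\le C\Delta_b\|f\|_{Z_j},\label{p1}\\
\sup_{y\ge0}e^{\gamma y}|\nu_j((y,\infty))|\le C\Delta_b,\qquad |u_j-u_{j_b}|\le C\Delta_b .\label{p2}
\end{gather}
\end{lemma}

\begin{proof}
Assume first that $|u_j|\le A+1$. Apply Lemma \ref{func}, with $l=1$, to $f-\pi_{Z_j}(f)\ind_{(Z_j,\infty)}$. By Lemma \ref{stab}, the norms $\|f_i\|_{Z_i}$ decay exponentially in $s_j-s_i$. By Lemma \ref{kernel}(c) and integration by parts, the $i$-th bracket is at most $C([\zeta_i]_i+n^{-1/2})\|f_{i+1}\|_{Z_{i+1}}$. Since $\pi(f_1)=0$,
\[
|\pi^L(f_1)|\le Ce^{-(1-\beta)L}\|f_1\|_{Z_1}\le C\delta a^{-1/2}\|f_1\|_{Z_1},
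\]
by the choice of $\epsilon_0$. As $\mu_j(\{Z_j\})$ and $\zeta_j((Z_j,\infty))$ are $O(\Delta_b)$, this proves \eqref{p1}. Taking indicator functions gives the first bound in \eqref{p2}.

Now apply Lemma \ref{func} with $l=j_b$ and $f=\ind_{(Z_j,\infty)}$, and then \eqref{p1} at $j_b$. We get
\[
1=\pi_{Z_{j_b}}(f_{j_b})+O(\Delta_b)=e^{u_{j_b}-u_j}+O(\Delta_b),
\]
which is the second bound.

It remains to check that $|u_\sigma|\le A+1$. This is clear if $\sigma=1$. Otherwise $\mu_{\sigma-1}([Z_\sigma,\infty))\ge1-\tau$, and \eqref{p2} at $\sigma-1$ gives $Z_\sigma-Z_{\sigma-1}\le1/2$.
\end{proof}

For $v\in[0,1]$ let $j(v)=\max(1,\lfloor va/s_1\rfloor)$. On $\{\sigma=j^*\}$ we have $J<j^*$ and $|s_J-a|\le A+2$. So $J$, $J+1$ and $j(1)$ lie in a bounded number of consecutive deterministic blocks, and
\begin{equation}\label{end}
\log(\hat p/p)=u_{j(1)}+O_P(\delta L^2/\sqrt a)\qquad\text{on }\{\sigma=j^*\}.
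\end{equation}

\begin{lemma}[Asymptotic expansion]\label{expan}
Let $f\in\R e^{\theta y}+\mathcal C$ satisfy $f(0)=0$ and $Kf-f'=w$. In block $b$, set $f^{(i)}=f(\cdot-s_i-u_{j_b})$. For $j\le\sigma$ in this block,
\[
\mu_j(f^{(j)})-\mu_{j_b}(f^{(j_b)})=\sum_{i=j_b}^{j-1}\bigl[\xi_i(f^{(i+1)})+\tau\nu_i(w)\bigr]+O(\Delta_b^2).
\]
\end{lemma}

\begin{proof}
Let $\epsilon=u_i-u_{j_b}=O(\Delta_b)$ and $w_\epsilon=K[f(\cdot+\epsilon)]-f'(\cdot+\epsilon)$. For $i<\sigma$, $\bar\mu_i(e^{\theta y})$ is bounded. Taylor's formula therefore gives
\[
\mu_{i+1}(f^{(i+1)})-\mu_i(f^{(i)})=\xi_i(f^{(i+1)})+\tau(\pi+\nu_i)(w_\epsilon)-\frac1N\sum_{x\text{ removed}}f^{(i+1)}(x)+O(\tau^2).
\]
Invariance and integration by parts give $\pi(w_\epsilon)=f(\epsilon)$. The removed replicas lie in $[Z_i,Z_{i+1}]$, so the normalized sum over them is $\tau f(\epsilon)+O(\tau(Z_{i+1}-Z_i)+\tau^2)$. The two terms $\tau f(\epsilon)$ cancel.

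The function $w_\epsilon-w$ and its derivative are $O(|\epsilon|e^{\gamma_0y})$. Hence $\nu_i(w_\epsilon-w)=O(\Delta_b^2)$ by \eqref{p2}. Sum over $i$, and use $\tau\le C\Delta_b^2$.
\end{proof}

We apply this to $h$. Define
\[
R_j=e^{\theta u_j},\qquad V_j=R_j\bigl(1+\theta\nu_j(h)\bigr).
\]
Let $\epsilon=u_j-u_{j_b}$. Then $\pi(h(\cdot+\epsilon))=1+\epsilon+O(\epsilon^2)$, because $\pi(h')=1$. Also $\nu_j(h(\cdot+\epsilon)-e^{\theta\epsilon}h)=O(\Delta_b^2)$, because the terms in $e^{\theta y}$ cancel. Hence
\[
V_j=R_{j_b}\bigl(1-\theta+\theta\mu_j(h^{(j)})\bigr)+O(\Delta_b^2).
\]
Next, \eqref{p1} applied to $h(\cdot-Z_j)\ind_{(Z_j,\infty)}$, together with $h-c_he^{\theta y}\in\mathcal C$, gives
\begin{equation}\label{VR}
V_j=R_j+\theta c_h\zeta_j^++O(\Delta_b).
\end{equation}
By Lemma \ref{noise}, $V_j-R_j=o_P(\delta)$ on $\{j\le\sigma\}$ for every deterministic sequence of indices $j$. In particular $V_1=1+o_P(\delta)$. Summing Lemma \ref{expan} over blocks, we obtain uniformly
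\begin{equation}\label{mart}
V_j=1+\theta\sum_{1\le i<j}R_{j_b}\,\xi_i(h^{(i+1)})+o_P(\delta),
\end{equation}
where $b$ is determined by $j_b\le i<j_{b+1}$. Lastly, $h\geq0$ and $c_h>0$ imply
\begin{equation}\label{Vlow}
V_j\geq c_*\,\bar\mu_j(e^{\theta y}),\qquad\text{with $c_*>0$ independent of $A$.}
\end{equation}
We take $A$ so large that $c_*e^{\theta A}>2$.

\subsection{The Gaussian case}

\begin{lemma}[Gaussian martingales]\label{clt}
Consider any case of Theorem \ref{th1}. Let $g$ be continuous and $O(e^{\gamma'y})$, with $0<\gamma'<1/2$, and set
\[
\mathsf M[g]=\sum_{1\le i<j(1)}\xi_i(g(\cdot-Z_i)).
\]
Then $\mathsf M[g]=O_P(\sqrt{a/n})$. A predictable perturbation of the test functions which is uniformly $o_P(1)e^{\gamma'y}$ changes it by $o_P(\sqrt{a/n})$. If $\PP(\sigma=j^*)\to1$, then $\sqrt{n/a}\,\mathsf M[g]\to\mathcal N(0,\Var_\pi g)$.
\end{lemma}

\begin{proof}
For $i<\sigma$, the conditional variance of the $i$-th term is $\tau/N$ times the variance of $g$ under $(\pi+\nu_i)K$. By Lemma \ref{occ}, $\EE\sum_{i<\sigma}\tau\bar\mu_i(e^{\omega y})\le Ca$ for each $\omega\in(0,1)$. This gives the first claim, and the second by Lenglart's inequality. With $\omega>2\gamma'$, it also gives Lyapunov's condition and the uniform integrability of $K(g^2)$ in time average. As $\nu_i\to0$ uniformly by \eqref{p2}, the sum of the normalized conditional variances converges to $\Var_\pi g$. The martingale Central Limit Theorem applies.
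\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}(i)]
Since $2\theta<1$, the martingale in \eqref{mart} has variance $O(a/n)$. So $V_j\to1$ uniformly. Moreover $\sum_b\EE(\zeta^+_{j_b})^2\le C\delta^2L^4\to0$, so \eqref{VR} and \eqref{p2} give $u_j\to0$ uniformly. By \eqref{Vlow} and Lemma \ref{occ}, $\PP(\sigma=j^*)\to1$. Now \eqref{VR}, \eqref{mart} and Lemma \ref{clt} give $u_{j(1)}=\mathsf M[h]+o_P(\delta)$. We conclude by Lemma \ref{clt} and \eqref{end}.
\end{proof}

\subsection{The stable case}

From now on in this section $\alpha<2$. Define the martingale
\[
W_j=\theta c_h\sum_{1\le i<j}\xi_i\bigl(e^{\theta(\cdot-s_{i+1})}\bigr).
\]
Its increments are at least $-C\tau$. It differs from the martingale in \eqref{mart} by a martingale of variance $O(a/n)=o(\delta^2)$, because $\gamma_0<1/2$. Hence
\begin{equation}\label{VW}
V_j=1+W_j+o_P(\delta)\quad\text{uniformly.}
\end{equation}
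The quantities $V_j$ and $R_j$ differ while a large family is on its way down to the level. The next lemma controls the sign of this difference.

\begin{lemma}[One-sided estimate]\label{side}
Let $F(y)=\min(e^{\theta y},L^{-6}e^y)$. Then $V_j=R_j+\theta c_h\bar\mu_j(F)+o_P(1)$ uniformly, and
\[
\min_{j\le\sigma}R_j\ge\min_{j\le\sigma}V_j-o_P(1).
\]
\end{lemma}

\begin{proof}
We have $F=e^{\theta y}$ for $y\ge\ell=6\log L/(1-\theta)$. By \eqref{p1},
\[
\bar\mu_j(F)=\zeta_j^++O(\ell L^{-6})+O(e^{\epsilon_0\ell}\Delta_b).
\]
Here $e^{\epsilon_0\ell}\le L^{6/100}$ and $\max_b\Delta_b=O_P(L^{-1/16})$. With \eqref{VR}, this proves the first claim.

Apply \eqref{drift} to $L^6F$, and use $\mathcal TF\le F+C\tau^2e^{\theta y}$. For $j<\sigma$ this gives
\[
\bar\mu_{j+1}(F)-\bar\mu_j(F)\le\xi_j(F(\cdot-s_{j+1}))+C\tau L^{-6}.
\]
Since $|F-e^{\theta y}|\le e^{\theta\ell}$ and $e^{2\theta\ell}a/n\to0$, the sum of these noise terms, multiplied by $\theta c_h$, is $W_j+o_P(1)$ uniformly. By the first claim and \eqref{VW}, $R_j\geq R_i-o_P(1)$ uniformly over $i\le j\le\sigma$ with $s_j-s_i\le L^5$.

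Finally $\EE\sum_{i\le j^*}\tau(\zeta_i^+)^2\le CL^4$. So, uniformly over the windows of length $L^5$, each window contains an index $i$ with $\zeta_i^+=o_P(1)$. For such an index $R_i=V_i+o_P(1)$, by \eqref{VR}. If $s_j-s_1\le L^5$, we use $i=1$ instead.
\end{proof}

\begin{lemma}[Travelling wave]\label{wave}
Let $G(x)=e^{-x}-1+x$. There is a nonzero function $U$ on $\R$ such that
\[
U'=q(1-e^{-U}),\qquad0\le U\le e^{\theta y},\qquad U(y+\alpha\log2)\le2U(y).
\]
The functions $\Phi=e^{\theta y}-U$ and $\Psi=\Phi+G(U)$ satisfy $\Phi'=q\Psi$. Moreover $\Phi,\Phi',\Phi'',\Psi,\Psi'$ are $O(\min(e^y,e^{\theta y}))$.
\end{lemma}

\begin{proof}
Let $\mathcal Jf(y)=\int_{-\infty}^yqf$. This operator fixes $e^{\theta y}$. Put $U_0=e^{\theta y}$ and $U_{l+1}=\mathcal J(1-e^{-U_l})$. This sequence decreases to a solution $U\geq0$. The last inequality in the display is preserved at each step, by concavity.

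By induction, $e^{\theta y}-U_l\le\sum_{i\geq1}\mathcal J^iG(e^{\theta y})$. Now $f\mapsto e^{-y}\mathcal J(e^yf)$ is the transition operator of a random walk with mean step $D-1>0$. This walk is transient, so its expected number of visits to a unit interval is bounded. As $e^{-y}G(e^{\theta y})\le e^{-c|y|}$, we get $\Phi\le Ce^y$, and hence $U\not\equiv0$. The identity $\Phi'=q\Psi$ is the equation for $U$. The other bounds follow from it, from $G(U)\le\min(e^{2\theta y},e^{\theta y})$, and from $0\le U'\le e^{\theta y}$.
\end{proof}

The constant of Theorem \ref{th1} is
\begin{equation}\label{defc}
\cc=(\theta c_h)^\alpha\int_\R G(U(y))\,e^{-y}dy\in(0,\infty).
\end{equation}
Let $\lambda$ be fixed, or vary with $n$ in a compact subset of $(0,\infty)$. Put $\varepsilon=\lambda\theta c_h/(N\delta)$, so that $\varepsilon\asymp(an)^{-\theta}$. From now on $U_j(x)=U(x-s_j+\alpha\log\varepsilon)$, and $\Phi_j,\Psi_j$ are the same translates of $\Phi,\Psi$. Define
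\[
\mathcal M_j^\lambda=\prod_{1\le i<j\wedge\sigma}\ \prod_{x\text{ added at }i}\frac{e^{-U_{i+1}(x)}}{\mu_iK_{Z_i}(e^{-U_{i+1}})},\qquad T_j=\frac1a\sum_{1\le i<j\wedge\sigma}\tau R_i^\alpha .
\]
Then $\mathcal M^\lambda$ is a martingale, $\mathcal M^\lambda_{j+1}\le(1+C\varepsilon)\mathcal M_j^\lambda$, and $T_j\le C$.

\begin{lemma}[Exponential martingale]\label{expm}
Uniformly,
\[
\log\mathcal M_j^\lambda=-\lambda W_j/\delta+N\mu_j(\Phi_j)-\cc\lambda^\alpha T_j+o_P(1).
\]
For every deterministic sequence of indices $j$, $N\mu_j(\Phi_j)\ind_{j<\sigma}\to0$ in probability.
\end{lemma}

\begin{proof}
We have $N\varepsilon^\alpha\sim(\lambda\theta c_h)^\alpha/a$, and so $N\mu_j(\Phi_j)\le C\bar\mu_j(e^y)/a$. Lemma \ref{occ} gives the second claim. Likewise $N\mu_1(\Phi_1)\to0$.

Both $U_j+\Phi_j$ and $1-e^{-U_j}+\Psi_j$ are equal to $\varepsilon e^{\theta(x-s_j)}$. For $i<\sigma$, the increment of $\log\mathcal M^\lambda$ is therefore
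\[
-\frac\lambda\delta(W_{i+1}-W_i)+\sum_{x\text{ added}}\Phi_{i+1}(x)-k\mu_iK_{Z_i}\Psi_{i+1}+O(\varepsilon^2).
\]
By Taylor's formula and $\Phi'=q\Psi$,
\[
\sum_{x\text{ added}}\Phi_{i+1}(x)=N\mu_{i+1}(\Phi_{i+1})-N\mu_i(\Phi_i)+k\mu_i(q\Psi_{i+1})+\sum_{x\text{ removed}}\Phi_{i+1}(x)+O(\tau\varepsilon).
\]
There are $O(an)$ iterations, and $an(\varepsilon^2+\tau\varepsilon)\to0$. It remains to sum over $i$ the terms
\[
\sum_{x\text{ removed}}\Phi_{i+1}(x)-k\mu_i\bigl((K_{Z_i}-q)\Psi_{i+1}\bigr).
\]
The functions $\Phi_{i+1}$, $\Psi_{i+1}$ and their derivatives are $O(\varepsilon^\alpha e^{x-Z_i})$. By Lemma \ref{kernel}(d) and \eqref{p2}, replacing $x$ by $Z_i$ and $\mu_i$ by $\pi_{Z_i}$ costs $O(\varepsilon^\alpha\Delta_b)$, which sums to $o_P(1)$. We then use invariance and $\pi_z(\Phi')=\pi_z(\Phi)-\Phi(z)$. The term becomes
\[
-k\pi_{Z_i}\bigl(G(U_{i+1})\bigr)=-N\tau\varepsilon^\alpha e^{u_i}\Bigl(\int G(U)e^{-y}dy+o(1)\Bigr).
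\]
As $e^{u_i}=R_i^\alpha$, the sum is $-\cc\lambda^\alpha T_j+o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}(ii)]
The maximum of $\mathcal M^1$ is tight and $\Phi\geq0$, so $\min_jW_j\geq-O_P(\delta)$. Stopping $W$ when it falls below $-x\delta$, and applying the maximal inequality, we get $\max_j|W_j|=O_P(\delta)$. Since $\delta\to0$, $V_j\to1$ uniformly. By Lemma \ref{side}, \eqref{Vlow} and Lemma \ref{occ}, $\PP(\sigma=j^*)\to1$. By \eqref{VR} and bounded convergence, $T_{j(1)}\to1$. Hence
\begin{equation}\label{lim}
\log\mathcal M^\lambda_{j(1)}=-\lambda W_{j(1)}/\delta-\cc\lambda^\alpha+o_P(1).
\end{equation}

We check that $\mathcal M^\lambda_{j(1)}$ is uniformly integrable. By Lemma \ref{wave}, doubling $\lambda$ at least doubles $\Phi_j$. So, with probability tending to $1$, $(\mathcal M_j^\lambda)^2\le C\mathcal M_j^{2\lambda}$ for all $j$. Thus $\limsup_n\PP(\max_j\mathcal M_j^\lambda>x)\le C/x^2$. Optional stopping at the first passage above $x$ gives
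\[
\limsup_n\EE\bigl[\mathcal M^\lambda_{j(1)};\mathcal M^\lambda_{j(1)}>x\bigr]\le 2x\cdot C/x^2 .
\]
Since $\EE\mathcal M^\lambda_{j(1)}=1$, every limit point $S$ of $W_{j(1)}/\delta$ satisfies $\EE e^{-\lambda S}=e^{\cc\lambda^\alpha}$ for all $\lambda>0$. Finally $u_{j(1)}=\alpha W_{j(1)}+o_P(\delta)$ by \eqref{VR} and \eqref{VW}, and \eqref{end} concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}(iii)]
Here $\delta^\alpha\to t$. Consider the submartingale $Y_j^\lambda=\mathcal M_j^{\lambda\delta}\exp(-\lambda+\cc t\lambda^\alpha T_j)$. For large $n$ we have $0\le\Phi_j\le\varepsilon F(\cdot-s_j)$, with $F$ as in Lemma \ref{side}. So Lemmas \ref{side} and \ref{expm} give, uniformly,
\begin{equation}\label{sand}
e^{-\lambda V_j}-o_P(1)\le Y_j^\lambda\le e^{-\lambda R_j}+o_P(1).
\end{equation}
We stop $Y^\lambda$ if it exceeds $2$. This has vanishing probability, and makes $Y^\lambda$ bounded. At deterministic indices $j<\sigma$, the two bounds in \eqref{sand} agree up to $o_P(1)$. Write $Y^\lambda(v)$ and $R(v)$ for the values at $j(v)$. Summing the conditional means of the increments gives
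\begin{equation}\label{fp}
\EE Y^\lambda(v)=e^{-\lambda}+\cc t\int_0^v\EE\bigl[(\lambda R(v'))^\alpha e^{-\lambda R(v')};\,j(v')<\sigma\bigr]dv'+o(1).
\end{equation}

\emph{Removal of the stopping time.} For $\Lambda,x>0$,
\[
\int_0^\Lambda(\lambda x)^\alpha e^{-\lambda x}d\lambda\le C_\alpha\int_0^\Lambda e^{-\lambda x}d\lambda .
\]
Integrate \eqref{fp} over $\lambda\in(0,\Lambda]$ and apply Gronwall's lemma. This gives $\limsup_n\int_0^\Lambda\EE Y^\lambda(1)\,d\lambda\le C_0$, with $C_0$ independent of $A$ and $\Lambda$. Also $\EE Y^\lambda_{j^*}=\EE Y^\lambda(1)+o(1)$. By \eqref{sand} and Doob's inequality, for each $\lambda\le\Lambda$,
\[
\PP\bigl(\min\nolimits_{j\le\sigma}V_j\le1/\Lambda\bigr)\le3\,\EE Y^\lambda(1)+o(1).
\]
Averaging over $\lambda$ bounds this probability by $3C_0/\Lambda+o(1)$. By Lemma \ref{side}, (E1) holds at $\sigma$ with probability at most $6C_0e^{-\theta A}+o(1)$.

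Since $V_j\geq0$, \eqref{VW} shows that $W>-2$ with probability tending to $1$. Hence $\PP(\max_jW_j>x)\le3/x+o(1)$, which controls (E2) through \eqref{Vlow}. Therefore
\begin{equation}\label{noexit}
\lim_{A\to\infty}\limsup_n\PP(\sigma<j^*)=0 .
\end{equation}

\emph{Identification of the limit.} By \eqref{noexit}, the laws of $R(v)$ are tight in $(0,\infty)$. Moreover \eqref{fp} holds with $\EE e^{-\lambda R(v)}$ on the left, and without the restriction $j(v')<\sigma$. Its right-hand side is Lipschitz in $v$ up to $o(1)$. So every subsequence has a further subsequence along which, for all $v$, $R(v)$ converges in law to some $R_\infty(v)>0$. The limits satisfy
\begin{equation}\label{fp2}
\EE e^{-\lambda R_\infty(v)}=e^{-\lambda}+\cc t\int_0^v\EE\bigl[(\lambda R_\infty(v'))^\alpha e^{-\lambda R_\infty(v')}\bigr]dv' .
\end{equation}
The Gronwall argument above, with $\Lambda\to\infty$, gives $\EE R_\infty(v)^{-1}\le C_0$. For $0<x\le1$, multiply \eqref{fp2} by $\lambda^{x-1}$ and integrate:
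\[
\Gamma(x)\,\EE R_\infty(v)^{-x}=\Gamma(x)+\cc t\,\Gamma(x+\alpha)\int_0^v\EE R_\infty(v')^{-x}dv' .
\]
Thus $\EE R_\infty(1)^{-x}=\exp(\cc t\,\Gamma(x+\alpha)/\Gamma(x))$, which determines the law. By It\^o's formula the positive process $(\mathcal E_{tv})_v$ also satisfies \eqref{fp2}, so this is the law of $\mathcal E_t$. We conclude with \eqref{end} and \eqref{noexit}.
\end{proof}

\section{Proof of the Correction Theorem}\label{s4}

Let $F_\pi(y)=1-e^{-y}$, $H=\psi\circ F_\pi$ and $w=KH-H$. Take the solution given by Lemma \ref{poisson} for $w$, and subtract $c(w)h/c_h$ from it. We obtain $f\in\mathcal C$ with
\[
Kf-f'=w,\qquad f(0)=0,\qquad\bb:=\pi(f)=\pi(f')=-c(w)/c_h .
\]

\begin{lemma}[Insertion ranks]\label{ranks}
In all cases of Theorem \ref{th1}, on $\{\sigma=j^*\}$,
\[
I=\bb\log(\hat p/p)+\mathsf M[H-f]+o_P(\sqrt{a/n})+O_P\bigl(\chi+\delta L^2/\sqrt a\bigr).
\]
\end{lemma}

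\begin{proof}
Iteration $i$ contributes $\xi_i(\psi\circ F_i)+\tau\mu_iK_{Z_i}(\psi\circ F_i)$ to $I$. Translate so that $Z_i=0$, and let $E=F_i-F_\pi$. By \eqref{p2}, $E$ and the atoms of $\mu_i$ are $O(\Delta_b)$. So the martingale terms up to $j(1)$ sum to $\mathsf M[H]+o_P(\sqrt{a/n})$.

The number $\mu_i(\psi\circ F_i)$ is a midpoint rule for $\int_0^1\psi=0$, and is therefore $O(\Delta_b^2)$. By invariance of $\pi$ and Taylor's formula,
\[
\mu_iK(\psi\circ F_i)=\nu_i(w)+\nu_i\bigl((K-\mathrm{Id})(\psi'(F_\pi)E)\bigr)+O(\Delta_b^2).
\]
We claim that the middle term is $O(\Delta_b^2)$. Split $K-\mathrm{Id}=K^\circ+(r-1)$. For $K^\circ$, use Lemma \ref{kernel}(b) with exponent $\gamma$, and \eqref{p2}. For $r-1$, note that the measure $E\,d\nu_i$ is the derivative of $y\mapsto\frac12\nu_i((-\infty,y])^2$, thanks to the convention for ties in $F_i$. Integration by parts against $(r-1)\psi'(F_\pi)$, which has bounded variation, proves the claim.

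The blocks between $j(1)$ and $J$ contribute $O_P(\delta L^2/\sqrt a)$. Hence, up to the stated errors,
\[
I=\mathsf M[H]+\sum_{i<j(1)}\tau\nu_i(w).
\]
Since $f\in\mathcal C$, we have $\mu_j(f^{(j)})=\pi(f)+\bb(u_j-u_{j_b})+\nu_j(f)+O(\Delta_b^2)$ and $\nu_j(f)=O(\Delta_b)$. Summing Lemma \ref{expan} over blocks gives $\sum_{i<j(1)}\tau\nu_i(w)=\bb u_{j(1)}-\mathsf M[f]$, up to the same errors. We conclude by \eqref{end}.
\end{proof}

\begin{lemma}[Nondegeneracy]\label{nondeg}
The functions $1$, $h$ and $H-f$ are linearly independent. Moreover $\bb=0$ for only finitely many $\eta\in(0,1]$.
\end{lemma}

\begin{proof}
The function $h$ is not constant. Suppose that $H-f+ch$ is constant. Then $f-ch=H-H(0)$, and the equation $Kf-f'=w$ becomes $H'=H-H(0)$. This forces $H$ to be constant, which it is not.

By \eqref{cw}, the linear form $g\mapsto c(Kg-g)$ is continuous for the supremum norm. So $\bb$ extends to an entire function of $\eta$. Suppose that this function vanishes identically. Then the form vanishes on all polynomials in $F_\pi$, and hence on all smooth compactly supported $g$. Take $g=g_0(\cdot-\ell)$, with $g_0\geq0$ nonzero. Reversibility and Lemma \ref{kernel}(d) give
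\[
\int_0^\infty(Kg-g)e^{-\theta y}dy=\pi\bigl(g\,(K-\mathrm{Id})e^{(1-\theta)y}\bigr)=(\theta-1)e^{-\theta\ell}\int g_0e^{-\theta y}dy+O(e^{-\ell}).
\]
The right-hand side of \eqref{cw} is $O(e^{-\beta\ell})$. So $c(Kg-g)\neq0$ for large $\ell$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
We exclude the values of $\eta$ for which $\bb=0$. Note that $\hat\ell$ and $\hat s$ do not change if $I$ is rescaled, or if a multiple of $I$ is subtracted from $\log\hat p$.

(a) The expansion follows from Lemmas \ref{ranks} and \ref{clt}, with \eqref{noexit} in case (iii). By Theorem \ref{th1}, $I/\delta$ converges in law. The limit has no atoms, being infinitely divisible with infinite L\'evy measure. The least squares weights are therefore tight, and $\hat\ell-\log p=O_P(\rho_n)$.

(b) The hypotheses make the errors in Lemma \ref{ranks} $o_P(\sqrt{a/n})$. We claim that, for some constant $c$, the pair
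\begin{equation}\label{pair}
\Bigl(I/\delta,\ \sqrt{n/a}\,\bigl(\log(\hat p/p)-cI\bigr)\Bigr)
\end{equation}
converges to a pair of independent variables. The first has no atoms, and the second is a nondegenerate centered Gaussian. Given the claim, we condition on the $M$ limiting regressors. The limit is then the Gaussian linear model, in which the studentized intercept has the Student law with $M-2$ degrees of freedom. So (b) follows by continuous mapping.

In case (i), $\sqrt{n/a}\,(\log(\hat p/p),I)$ converges to a centered Gaussian vector, by Lemma \ref{clt}. Its covariance is that of $(h,\bb h+H-f)$ under $\pi$, which is nondegenerate by Lemma \ref{nondeg}. We take for $c$ the regression coefficient.

In case (ii) we take $c=1/\bb$. It suffices to show that $W_{j(1)}/\delta$ and $\sqrt{n/a}\,\mathsf M[g]$, with $g=H-f$, are asymptotically independent. Let $\PP^\lambda=\mathcal M^\lambda_{j(1)}\cdot\PP$. By uniform integrability, convergence in $\PP$-probability implies convergence in $\PP^\lambda$-probability. Under $\PP^\lambda$, the replicas added at $i<j(1)\wedge\sigma$ have law proportional to $e^{-U_{i+1}}\mu_iK_{Z_i}$. By Lemma \ref{occ}, the sum of the conditional means of the increments of $\sqrt{n/a}\,\mathsf M[g]$ is at most
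\[
C\varepsilon\sqrt{n/a}\sum_{i<\sigma}\tau\bar\mu_i\bigl(e^{(\theta+\gamma_0)y}\bigr)=O_P\bigl(L^2(an)^{1/2-\theta+(\theta+\gamma_0-1)_+}\bigr).
\]
This tends to $0$, since $\gamma_0<1/2<\theta$. The tilting densities are bounded, and tend to $1$ uniformly at bounded distance from the level. So the conditional variances and Lyapunov sums behave as in Lemma \ref{clt}, and $\sqrt{n/a}\,\mathsf M[g]$ has the same Gaussian limit under $\PP^\lambda$ as under $\PP$. By \eqref{lim}, any joint limit $(S,\mathcal G)$ satisfies
\[
\EE\bigl[e^{-\lambda S}e^{ix\mathcal G}\bigr]=e^{\cc\lambda^\alpha}e^{-x^2\Var_\pi(g)/2},\qquad\lambda>0,\ x\in\R .
\]
This proves independence. Finally $\Var_\pi g>0$ by Lemma \ref{nondeg}, which establishes the claim on \eqref{pair}.
\end{proof}

\section{Numerical values}\label{s5}

For $\varrho=\mathcal N(-s^2/2,s^2)$ we have $D=ms^2/2$ and $\varphi(\omega)=e^{-D\omega(1-\omega)}$. The exponent is thus given by
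\[
ms^2=\frac{2\alpha^2\log\alpha}{\alpha-1}.
\]
The error is Gaussian for $ms^2>8\log2\approx5.55$, and stable for $2<ms^2<8\log2$. The following values are computed from this formula and Theorem \ref{th1}; they are not simulation results.

\begin{center}
\begin{tabular}{l|cccc}
$\alpha$&$1.1$&$1.25$&$1.5$&$1.6$\\\hline
$ms^2$&$2.31$&$2.79$&$3.65$&$4.01$\\
critical order of $n$&$a^{10}$&$a^4$&$a^2$&$a^{5/3}$\\
limit of $\PP(\hat p<p)$ in case (ii)&$0.909$&$0.800$&$0.667$&$0.625$
\end{tabular}
\end{center}

For instance, take $\alpha=7/4$ (that is, $ms^2\approx4.57$) and $n=a^3$. The relative error of $\hat p$ has order $a^{-5/7}$ and a stable law. The corrected estimator $e^{\hat\ell}$ has relative error of order $a^{-1}$, as with exact resampling, and its Student interval is asymptotically exact.

\end{document}
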